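# Optimal Size of Consistent State Estimates beyond the Training Region for Slowly Driven Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-based estimator with learned dynamic and observation models can stay consistent after the state leaves the training region, but its sets may then be large. We determine how large they must be for smooth contracting systems in dimension $d\ge2$ that perform a fixed motion in $T$ steps. The sensor is invertible and calibrated at the known initial state. Both noises are isotropic Gaussian with known standard deviation $\lambda$. Suppose that, uniformly along the motion, the derivatives of the dynamics up to order $k$ span at least a hyperplane, where $1\le k\le d-1$. For small $\lambda$, large $T$ and a fixed failure probability below $1/5$, the minimax diameter is

$$\Theta\Big(\lambda\sqrt{\log T}+\min\{1,\ \lambda^{-k}T^{-1/2}\}\Big).$$

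The lower bound permits unlimited training data in a half-space that the motion leaves. In the same setting, every estimator whose guarantee uses the noise only through bounding boxes, as that of GP-ZKF does, has sets of diameter $\Omega(1)$. The estimator attaining the optimal rate is causal, but we do not claim that it is computationally efficient.

## I. Introduction

A robot that estimates a hidden state with learned models will eventually operate where those models were not trained. Li, Stouraitis, Gienger, Vijayakumar and Shah [1] designed the Gaussian Process-Zonotopic Kalman Filter (GP-ZKF) to remain reliable in this situation. With probability $1-\delta$, its sets contain the state at every step. In their pendulum experiments, which include training on one half of the circle and testing on the other, the sets are large. Their theory does not say how much of this size is avoidable.

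We answer this question for slow motions of smooth contracting systems with an invertible sensor, a calibrated start and known Gaussian noise. The difficulty is that both models are unknown. Warping the state coordinates outside the training region, and changing both models to match, leaves every noise-free measurement unchanged. Only the distortion of the process noise reveals the warp. The state explores a tube of width $\lambda$ around a curve, so the question becomes how far this tube can be bent or twisted before the distortion is detectable.

Two lines of earlier work are relevant. In set-based estimation, containment has been guaranteed for known models [2] and learned models [1]. Pantazis and Chong [3] also certify the diameter under unknown dynamics, assuming a known linear sensor and identically distributed training and test runs. For unknown linear systems, Ye et al. [4] show that estimating the state from outputs alone incurs linear regret.

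In representation learning, the idea of using isotropic noise as a ruler is due to Singer and Coifman [5], and was developed in [6], [7]. Auxiliary variables and changes of regime give identifiability from exact distributions [8]–[11], and [12] gives sample bounds for parametric encoders. From [8], [9] we borrow the device of varying the auxiliary variable in a log-density to remove the Jacobian term. Our lower bound combines the two-point method [14] with the classical kinematics of elastic rods, and is related to the Gaussian-preserving rotations of [13]. To our knowledge, neither line of work gives the optimal set size in our setting or identifies the exponent $k$.

For the systems of Sec. III, our contributions are:

- A consistent estimator with diameter $O(\lambda\sqrt{\log T}+\min\{1,\lambda^{-k}T^{-1/2}\})$, whenever the derivatives of the dynamics up to order $k$ uniformly span at least a hyperplane (Thm. 1).
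- A lower bound for all consistent estimators that holds at individual systems (Thm. 2). It shows that this rate is minimax optimal up to constants for $1\le k\le d-1$ (Thm. 4).
- An $\Omega(1)$ lower bound for estimators certified through noise boxes, when the motion leaves a coordinate half-space containing the training region (Thm. 3).

Thus GP-ZKF can be improved by an unbounded factor, but not by tighter set operations or tighter GP confidence intervals alone. Moreover, the optimal diameter is not monotone in $\lambda$: more aleatoric uncertainty can give smaller sets.

Secs. II–IV contain the tools, the system and the problem. Sec. V constructs the estimator, Sec. VI proves the general bounds, and Sec. VII gives the examples on which they meet.

## II. Background

*Nomenclature:* $|\cdot|$ is the Euclidean norm, $x^{(j)}$ is a coordinate of $x$, and $e_j$ is a standard basis vector. We write $a\lesssim b$ or $a=O(b)$ for $|a|\le Cb$. Constants may depend on the parameters $d,k,B,\delta$ introduced below. In lower bounds they may also depend on the fixed objects in the statement. They never depend on $\lambda$ or $T$. A function is *$C^1$-bounded* if it and its derivative are $O(1)$.

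### A. A Weak Norm

For a function on $[0,U]\subset[0,1]$, and for a sequence of at most $T$ terms, define respectively

$$\|a\|_*=\sup_{u\le U}\Big|\int_0^u a\Big|,\qquad \|a_i\|_*=\frac1T\max_j\Big|\sum_{i\le j}a_i\Big|.$$

Then $\|a\|_*\le\|a\|_\infty$ and $\|a'\|_*\le2\|a\|_\infty$. If $a$ is $C^1$-bounded and $U=t/T$, the weak norms of $a$ and of $(a(i/T))_{1\le i<t}$ differ by $O(1/T)$.

Call a function or sequence *tame* if its supremum and total variation are $O(1)$. Summation by parts shows that multiplication by a tame factor increases the weak norm by at most a constant factor. Products of tame matrices are tame, and so are their inverses when these are $O(1)$.

The Landau–Kolmogorov inequality, applied to the primitive of $a$ on intervals of length $b\le U$, gives

$$b^{j+1}\|a^{(j)}\|_\infty\le C_m\big(\|a\|_*+b^{m+1}\|a^{(m)}\|_\infty\big),\qquad 0\le j<m. \tag{1}$$

In (1), the superscripts denote derivatives.

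### B. Comparing Densities

For positive densities $p,\tilde p$, let $L=\log(\tilde p/p)$ and $\omega=\int_0^1p^{1-r}\tilde p^{\,r}dr$. Then $\omega$ lies between $p$ and $\tilde p$, and

$$\tilde p-p=L\omega,\qquad \mathrm{KL}(p\|\tilde p)\le\int L(\tilde p-p)\le\int L^2(p+\tilde p). \tag{2}$$

## III. System Formulation

Let $d\ge2$, $0<\lambda\le1$ and $T\ge2$. We use the additive-noise model of [1], writing $F=f+g$ for the sum of the known and unknown dynamics:

$$x_{t+1}=F(x_t,u_t)+\lambda w_t,\qquad y_t=h(x_t)+\lambda v_t,\qquad x_0=0.$$

All $w_t,v_t$ are independent $\mathcal N(0,I_d)$, and $\lambda$ is known. The control $u_t=t/T$ is the phase of the motion. A smooth control schedule for the dynamics can be absorbed into $F$. A *system* is a pair $\theta=(F,h)$.

**Assumption 1.** Fix an integer $k\ge1$ and $B>1$.

1. The sensor $h$ is a diffeomorphism of $\mathbb R^d$. The derivatives of $F,h,h^{-1}$ of orders $1,\dots,2k+5$ are continuous and bounded by $B$.
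2. The dynamics contract: $\|D_xF\|\le\rho:=1-1/B$.
3. The start is calibrated: $F(0,0)=0$, $h(0)=0$ and $Dh(0)=I$.

Let $\gamma(u)$ be the fixed point of $F(\cdot,u)$, and let $c(u)=h(\gamma(u))$. By the implicit function theorem, both curves have bounded derivatives up to order $2k+5$. Let $V_j(u)$ be the matrix whose columns are all partial derivatives of $F$ in $(x,u)$ of orders $1,\dots,j$, evaluated at $(\gamma(u),u)$. The matrix $V_0$ is empty.

**Assumption 2.** For all $u\in[0,1]$, the $(d-1)$-th largest singular value of $V_k(u)$ is at least $1/B$.

Let $\mathcal M_k$ be the class of systems satisfying both assumptions.

Write $\xi_t=(x_t-\gamma(u_t))/\lambda$. Then $\xi_0=0$, and contraction gives

$$|\xi_{t+1}|\le\rho|\xi_t|+|w_t|+C/(\lambda T). \tag{3}$$

## IV. Problem Definition

The *training region* $\mathcal S$ is a closed neighborhood of the origin. The training data are independent of the run. Their law depends on the system only through $h|_{\mathcal S}$ and the transitions $\{(x,u,F(x,u)):x\in\mathcal S,\ F(x,u)\in\mathcal S\}$. They may reveal both exactly.

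An estimator maps the training data and $y_1,\dots,y_t$ to a set $\hat X_t$. This includes the recursive estimators of [1].

**Definition 1** ($\delta$-consistency, after [1]). An estimator is $\delta$-consistent on a family of systems if, under each member,
$$\Pr[x_t\in\hat X_t\text{ for all }1\le t\le T]\ge1-\delta.$$

**Definition 2** (Box certification). An estimator is *box-certified* on a family if there are zero-centered, axis-aligned boxes $\mathcal W,\mathcal V$ such that:

- With probability at least $1-\delta$, all $\lambda w_t$ lie in $\mathcal W$ and all $\lambda v_t$ lie in $\mathcal V$.
- For each member, with probability at least $1-\delta$ over the training data, the sets contain the states for *every* noise sequence in these boxes.

The consistency proof for GP-ZKF in [1] has this form.

**Problem Statement.** Fix $\delta\in(0,1/5)$. Find the infimum $D_k^*(\lambda,T)$ of all $D$ for which some estimator satisfies, under every system in $\mathcal M_k$,
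$$\Pr[x_t\in\hat X_t\text{ and }\operatorname{diam}\hat X_t\le D\text{ for all }1\le t\le T]\ge1-\delta.$$

## V. Method

Let $K$ be a large constant. Two cases are handled directly:

- If $T<\lambda^{-2k}$, output the ball of radius $K(1+\lambda\sqrt{\log T})$ about the origin.
- If $T\ge\lambda^{-2k}$ and $u_t\le\sqrt\lambda$, output the ball of radius $K\lambda\sqrt{\log T}$ about $y_t$.

In the rest of this section, $T\ge\lambda^{-2k}$ and $u_t>\sqrt\lambda$. The estimator treats each member of $\mathcal M_k$ as a candidate. It predicts moments of the measurements, discards the candidates that disagree with the data, and covers the states suggested by the others.

Norms are taken over $[0,u_t]$ or over $1\le i<t$. We put
$$N=(k+1)(k+2),\qquad \eta=T^{-1/2}+\lambda^{k+1}.$$

### A. Phase 1: Prediction

For a candidate $\theta$ with output curve $c$, let

$$Y_i^\theta=\lambda^{-1}\big(y_i-c(u_i),\ y_{i+1}-c(u_i)\big)\in\mathbb R^{2d}.$$

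The candidate predicts $\mathbb E_\theta q(Y_i^\theta)$ for each monomial $q$ of degree at most $N$. The following facts are proved in the Appendix.

**Lemma 1.** Under any $\theta\in\mathcal M_k$:

(a) Each moment of $\xi_i$ is $O(1)$, and $|\mathbb E\xi_i|\lesssim\lambda$. For $i\ge1$, the density of $\xi_i$ is $\gtrsim1$ on each fixed ball.

(b) If $G(u,\xi)$ and its first derivatives are bounded by $C(1+|\xi|)^C$, then $\mathbb EG(u_i,\xi_i)$ is tame.

(c) For each fixed polynomial $q$, $\ \mathbb E\|q(Y_i^\theta)-\mathbb Eq(Y_i^\theta)\|_*^2\lesssim1/T$.

### B. Phase 2: Measurement

A candidate is *accepted* at time $t$ if, for every monomial $q$ of degree at most $N$,

$$\|q(Y_i^\theta)-\mathbb E_\theta q(Y_i^\theta)\|_*<KT^{-1/2}. \tag{4}$$

Fix any measurement sequence and two candidates $\theta,\tilde\theta$ accepted on it. Let $\mathbb E,\tilde{\mathbb E}$ denote expectations under these two systems. All conclusions below about this pair are deterministic.

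**Lemma 2.** The function $(c-\tilde c)/\lambda$ is $C^1$-bounded.

*Proof.* Lemma 1(a) and Taylor's theorem give $\mathbb Ey_i=c(u_i)+O(\lambda^2)$. Since $T^{-1/2}\le\lambda$, the degree-one tests give $\|y_i-c(u_i)\|_*\lesssim\lambda^2$. The same holds for $\tilde c$, so $\|c-\tilde c\|_*\lesssim\lambda^2$. Apply (1) with $b=\sqrt\lambda$, $m=3$ and $j=0,1$. ∎

We next express both transition laws in output coordinates centered at $c$. Let $\phi=h^{-1}$, $\tilde\phi=\tilde h^{-1}$, and

$$M(a,u)=F(\phi(c(u)+a),u),\qquad \tilde M(a,u)=\tilde F(\tilde\phi(c(u)+a),u).$$

Then $M(0,u)=\phi(c(u))$. The map $z\mapsto\tilde\phi(z)-\tilde F(\tilde\phi(z),u)$ vanishes at $\tilde c(u)$. Hence Lemma 2 shows that

$$\lambda^{-1}\big(\tilde\phi(c(u))-\tilde M(0,u)\big)\ \text{ is $C^1$-bounded.} \tag{5}$$

Under either system, let $Z_i=(Z_i^-,Z_i^+)=Y_i^\theta-(v_i,v_{i+1})$. Its moments are $O(1)$ by Lemmas 1 and 2. Write $\zeta=(\zeta^-,\zeta^+)$. Under $\theta$, the density of $Z_i^+$ at $\zeta^+$ given $Z_i^-=\zeta^-$ is $p(u_i,\zeta)$, where

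$$p=\frac{e^{-|W|^2/2}}{(2\pi)^{d/2}}\,|\det D\phi(c+\lambda\zeta^+)|,\qquad W=\frac{\phi(c+\lambda\zeta^+)-M(\lambda\zeta^-,u)}{\lambda}.$$

Under $\tilde\theta$ it is $\tilde p$, defined in the same way from $\tilde\phi,\tilde M$. By (5), the vectors $W,\tilde W$ and their first derivatives in $(u,\zeta)$ are $O(1+|\zeta|)$. Therefore

$$p,\tilde p\gtrsim1\ \text{ for }|\zeta|\le1,\qquad |\nabla_{u,\zeta}\log p|+|\nabla_{u,\zeta}\log\tilde p|\lesssim(1+|\zeta|)^2. \tag{6}$$

Since both sensors are Lipschitz, each moment of $\zeta^+$ under $p$ or $\tilde p$ is polynomially bounded in $\zeta^-$.

We have $\log(\tilde p/p)=L(\lambda\zeta^-,c+\lambda\zeta^+,u)$, where

$$L(a,z,u)=\frac{|\phi(z)-M(a,u)|^2-|\tilde\phi(z)-\tilde M(a,u)|^2}{2\lambda^2}+\log\left|\frac{\det D\tilde\phi(z)}{\det D\phi(z)}\right|. \tag{7}$$

For a partial derivative $\partial$ in $(a,z,u)$ of order $|\partial|\ge0$, define

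$$\ell[\partial](u)=\lambda^{|\partial|}(\partial L)(0,c(u),u).$$

**Lemma 3.** If $|\partial|\le k+2$, then $\|\ell[\partial]\|_*\lesssim\eta$ and $\|\ell[\partial]\|_\infty\lesssim\eta/\lambda$.

*Proof.* Write $a_i\approx b_i$ when $\|a_i-b_i\|_*\lesssim\eta$.

*(i) Remove the measurement noise.* By Lemma 2, a monomial in $Y_i^\theta$ is a polynomial in $Y_i^{\tilde\theta}$ with tame coefficients. The tests (4) for the two candidates thus give $\mathbb Eq(Y_i^\theta)\approx\tilde{\mathbb E}q(Y_i^\theta)$ for $\deg q\le N$. Convolution with a standard Gaussian is a bijection on polynomials of degree at most $N$. Hence

$$\mathbb Eq(Z_i)\approx\tilde{\mathbb E}q(Z_i),\qquad \deg q\le N. \tag{8}$$

This remains true when the coefficients of $q$ are tame sequences.

*(ii) Compare conditional moments.* Let $q$ be a monomial of degree at most $k+2$. Put $Pq=\int qp\,d\zeta^+$ and $\tilde Pq=\int q\tilde p\,d\zeta^+$. Under $\tilde p$,

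$$\zeta^+=\lambda^{-1}\big(\tilde h(\tilde M(\lambda\zeta^-,u)+\lambda w)-c(u)\big),\qquad w\sim\mathcal N(0,I).$$

Expand this expression in $(\zeta^-,w)$ to degree $k+1$, substitute into $q$, and integrate over $w$. By (5),

$$\tilde Pq=\pi_u(\zeta^-)+O\big(\lambda^{k+1}(1+|\zeta^-|)^C\big),$$

where $\pi_u$ is a polynomial of degree at most $N$ with $C^1$-bounded coefficients. Evaluating at $(u_i,Z_i^-)$ and using (8) twice,

$$\mathbb E\,Pq=\mathbb Eq(Z_i)\approx\tilde{\mathbb E}q(Z_i)=\tilde{\mathbb E}\,\tilde Pq\approx\tilde{\mathbb E}\pi_{u_i}\approx\mathbb E\pi_{u_i}\approx\mathbb E\,\tilde Pq.$$

By (2), this says that $\mathbb E\int qL\omega\,d\zeta^+\approx0$.

*(iii) Recover the Taylor coefficients.* Let $\ell_\alpha=\ell[\partial_{a,z}^\alpha]$. These functions are $C^1$-bounded by (5). Taylor's theorem applied to (7) gives

$$\log(\tilde p/p)=\sum_{|\alpha|\le k+2}\ell_\alpha(u)\frac{\zeta^\alpha}{\alpha!}+O\big(\lambda^{k+1}(1+|\zeta|)^{k+4}\big).$$

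Taking $q=\zeta^\beta$ in step (ii), we obtain for all $|\beta|\le k+2$

$$\sum_\alpha(\Gamma_i)_{\beta\alpha}\frac{\ell_\alpha(u_i)}{\alpha!}\approx0,\qquad(\Gamma_i)_{\beta\alpha}=\mathbb E\Big[\int\zeta^{\alpha+\beta}\omega(u_i,\zeta)\,d\zeta^+\Big|_{\zeta^-=Z_i^-}\Big].$$

Under $\theta$, the vector $Z_i^-=\lambda^{-1}(h(\gamma(u_i)+\lambda\xi_i)-c(u_i))$ is a bi-Lipschitz function of $\xi_i$ that fixes zero. Its derivative in $u$ is $O(|\xi_i|)$. So Lemma 1(b) and (6) show that $\Gamma_i$ is tame.

Lemma 1(a) and (6) also show that $\Gamma_i$ dominates a constant multiple of the Gram matrix of the monomials on the unit ball. Hence $\Gamma_i^{-1}$ is tame, and $\|\ell_\alpha\|_*\lesssim\eta$.

*(iv) Add derivatives in $u$.* For $|\partial|\le k+2$, Assumption 1 bounds the $(k+2)$-th derivative of $\ell[\partial]$ by $C\lambda^{-2}$. Thus (1), with $b=\lambda$, $j=0$ and $m=k+2$, gives

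$$\lambda\|\ell[\partial]\|_\infty\lesssim\|\ell[\partial]\|_*+\lambda^{k+1}.$$

For $|\partial|\le k+1$, the chain rule gives

$$\ell[\partial_u\partial]=\lambda\,\ell[\partial]'-c'\cdot\ell[\nabla_z\partial].$$

Since $\|\ell[\partial]'\|_*\le2\|\ell[\partial]\|_\infty$, both claims follow by induction on the number of derivatives in $u$. Step (iii) is the base case. ∎

### C. Phase 3: Correction

The estimate $\hat X_t$ is the union, over accepted candidates, of the open balls of radius $K\lambda\sqrt{\log T}$ about $\gamma(u_t)$. Because (4) is strict, a countable family of candidates that is dense for locally uniform convergence gives the same set. The estimator is therefore measurable.

**Lemma 4.** Any two accepted candidates satisfy $\|\gamma-\tilde\gamma\|_\infty\lesssim\varrho$, where $\varrho=\eta\lambda^{-k}=\lambda^{-k}T^{-1/2}+\lambda$.

*Proof.* Define the following matrix functions of $u$:
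$$H=Dh(\gamma),\qquad Q=D\tilde\phi(c)H,\qquad A=Q^{-1}Q'.$$
Here $Q$ is the Jacobian, along $\gamma$, of the change of state coordinates $\tilde\phi\circ h$. The matrices $H,Q,Q^{-1}$ are $C^1$-bounded. We show that $Q$ stays close to $I$.

*(i) No stretching.* Differentiating (7) twice in $z$ and using (5),

$$H^\top\ell[\nabla_z^2]H=I-Q^\top Q+O(\lambda).$$

So $S=Q^\top Q-I$ satisfies $\|S\|_\infty\lesssim\eta/\lambda+\lambda\lesssim\varrho$. Since $A+A^\top=S'-A^\top S-SA$,

$$\|A+A^\top\|_*\lesssim\varrho. \tag{9}$$

*(ii) No rotation of excited directions.* Let $\partial$ be a derivative of positive order in $(a,u)$. It annihilates the determinant term of (7) and the terms $|\phi|^2,|\tilde\phi|^2$. At $a=0$ we get the exact identity

$$r[\partial]:=Q^\top\partial\tilde M-\partial M=\lambda^{1-|\partial|}H^\top\ell[\nabla_z\partial].$$

For $1\le|\partial|\le k$, Lemma 3 gives $\|r[\partial]\|_\infty\lesssim\varrho$ and $\|r[\partial_u\partial]\|_*\lesssim\varrho$. Differentiating the definition of $r[\partial]$ in $u$ yields

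$$A^\top\partial M=r[\partial]'-r[\partial_u\partial]-A^\top r[\partial].$$

Let $V$ be the matrix with columns $\partial M(0,u)$, $1\le|\partial|\le k$. We have shown that

$$\|A^\top V\|_*\lesssim\varrho. \tag{10}$$

*(iii) Combination.* Since $F(x,u)=M(h(x)-c(u),u)$, the columns of $V_k$ are combinations of those of $V$ with bounded coefficients. By Assumption 2, the $(d-1)$-th singular value of $V$ is $\gtrsim1$.

A nonzero skew-symmetric matrix has rank at least two. Hence the linear map $X\mapsto(X+X^\top,X^\top V)$ is injective. By compactness of the set of possible $V$, its least singular value is $\gtrsim1$. The map is $C^1$-bounded in $u$, so its pseudoinverse is tame. Equations (9) and (10) now give $\|A\|_*\lesssim\varrho$, and therefore $\|Q'\|_*=\|QA\|_*\lesssim\varrho$.

Calibration gives $Q(0)=I$, so $\|Q-I\|_\infty\lesssim\varrho$. Integrating $(\tilde\phi\circ c)'=Q\gamma'$ gives $\|\tilde\phi\circ c-\gamma\|_\infty\lesssim\varrho$. Finally, $\|\tilde\phi\circ c-\tilde\gamma\|_\infty\lesssim\lambda$ by Lemma 2. ∎

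## VI. Theoretical Guarantees

**Theorem 1.** For all $k\ge1$, $0<\lambda\le1$ and $T\ge2$, the estimator of Sec. V is $\delta$-consistent on $\mathcal M_k$. On every measurement sequence and at every time,

$$\operatorname{diam}\hat X_t\lesssim\lambda\sqrt{\log T}+\min\{1,\lambda^{-k}T^{-1/2}\}.$$

*Proof.* The diameter bound is immediate in the two direct cases, and follows from Lemma 4 otherwise.

With probability at least $1-\delta/2$, all $|w_t|$ and $|v_t|$ are $O(\sqrt{\log T})$. On this event, (3) gives $|x_t-\gamma(u_t)|\lesssim\lambda\sqrt{\log T}+1/T$ for all $t$. Since $\gamma=O(1)$, this settles the case $T<\lambda^{-2k}$.

Otherwise $1/T\le\lambda$. If $u_t\le\sqrt\lambda$, calibration gives $|h(\gamma(u_t))-\gamma(u_t)|\lesssim u_t^2\le\lambda$. Hence $|y_t-x_t|\lesssim\lambda\sqrt{\log T}$.

For later times, apply Lemma 1(c) and Chebyshev's inequality at $t=T$. For large $K$, the true system passes (4) with probability at least $1-\delta/2$. It then passes at every earlier time as well, and its ball contains $x_t$. ∎

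We turn to lower bounds. Call a system *regular* if it satisfies Assumption 1, all derivatives of $F,h,h^{-1}$ of positive order exist and are bounded, and $\gamma$ is injective with $\gamma'\ne0$. For a smooth diffeomorphism $\psi$ that fixes $\mathcal S$ pointwise, define the conjugate system $\theta^\psi$ by

$$F^\psi(x,u)=\psi(F(\psi^{-1}(x),u)),\qquad h^\psi=h\circ\psi^{-1}.$$

The training data have the same law under $\theta$ and $\theta^\psi$. A *neighborhood* of $\theta$ is the family of conjugates with $\|\psi-\mathrm{id}\|_{C^m}\le\kappa$, for some fixed $m\ge1$ and $\kappa>0$.

**Theorem 2.** Let $\theta$ be regular and $k\ge1$. Let $J\subset(0,1)$ be an open interval such that $\gamma([\inf J,1])$ misses $\mathcal S$. Suppose that a smooth family of skew-symmetric matrices $\Omega(s)$ satisfies

$$\Omega(s)V_{k-1}(s)=0\ \text{ for all }s\in J,\qquad\Omega(s_0)(\gamma(1)-\gamma(s_0))\ne0\ \text{ for some }s_0\in J.$$

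For all small enough $\lambda$ and large enough $T$, every estimator that is $\delta$-consistent on a given neighborhood of $\theta$ satisfies

$$\operatorname{diam}\hat X_T\gtrsim\min\{1,\lambda^{-k}T^{-1/2}\}$$

with probability at least $1-4\delta$ under $\theta$.

*Proof.* We move each cross-section of a tube around $\gamma$ by its own rigid motion.

*(i) Construct the warp.* Choose a smooth bump $b\ge0$ supported in $J$, so close to $s_0$ that
$$\int b(s)\Omega(s)(\gamma(1)-\gamma(s))\,ds\ne0.$$
For small $\epsilon>0$, define rotations $R(s)$ and rigid motions $\Phi_s$ by $R(0)=I$, $\Phi_0=\mathrm{id}$ and

$$R'=\epsilon bR\Omega,\qquad\partial_s\Phi_s(x)=\epsilon b(s)R(s)\Omega(s)(x-\gamma(s)). \tag{11}$$

The linear part of $\Phi_s$ is $R(s)$.

Let $\sigma(x)$ be the parameter of the point of $\gamma$ nearest to $x$. For small $r_0$, it is well defined and Lipschitz within distance $3r_0$ of the curve. Where $0<\sigma<1$, it is smooth and $\nabla\sigma$ is parallel to $\gamma'(\sigma)$. Take a smooth cutoff $\chi$ supported in this tube and equal to one within distance $2r_0$ of the curve. Set

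$$\psi(x)=x+\chi(x)\big(\Phi_{\sigma(x)}(x)-x\big).$$

This map is smooth, because $\Phi_s$ is constant in $s$ near $0$ and near $1$. It fixes $\mathcal S$ if $r_0$ is small, and $\|\psi-\mathrm{id}\|_{C^m}\le C_m\epsilon$ for every $m$. So $\theta^\psi$ lies in the given neighborhood for small $\epsilon$. By (11) and the choice of $b$,

$$|\psi(\gamma(1))-\gamma(1)|\gtrsim\epsilon. \tag{12}$$

*(ii) Bound one transition.* Apply $\psi^{-1}$ to the states of $\theta^\psi$. The resulting chain starts at $0$ and is observed through $h$, so it differs from that of $\theta$ only in its transition density. For a step from $x$ to $x'$ at phase $u$, put $\mu=F(x,u)$. The log-ratio of the two densities is

$$L=\frac{|x'-\mu|^2-|\psi(x')-\psi(\mu)|^2}{2\lambda^2}+\log\det D\psi(x').$$

With $r=|x-\gamma(u)|+|x'-\mu|$, we claim that

$$|L|\lesssim\epsilon\,r^k\big(1+|x'-\mu|^2/\lambda^2\big). \tag{13}$$

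For $r>r_0$, this follows from $\|D\psi-I\|\lesssim\epsilon$.

Let $r\le r_0$. Then $\mu$ and $x'$ are within $r$ of $\gamma(u)$, and any $s$ between $\sigma(\mu)$ and $\sigma(x')$ satisfies $|s-u|\lesssim r$. If $b(s)\ne0$, expand $F$ about $(\gamma(s),s)$. The matrix $\Omega(s)$ annihilates all terms of orders $1,\dots,k-1$, so

$$|\Omega(s)(\mu-\gamma(s))|\lesssim r^k.$$

Integrating (11) from $\sigma(\mu)$ to $\sigma(x')$ gives
$$|\Phi_{\sigma(x')}(\mu)-\psi(\mu)|\lesssim\epsilon r^k|x'-\mu|.$$
Rigidity gives $|\psi(x')-\Phi_{\sigma(x')}(\mu)|=|x'-\mu|$. Together these bound the first term of $L$ as claimed.

For the second term, the rank-one determinant formula gives, with $\sigma=\sigma(x')$,

$$\det D\psi(x')=1+\epsilon b(\sigma)\,\nabla\sigma^\top\Omega(\sigma)(x'-\gamma(\sigma)).$$

This is $1+O(\epsilon r)$, which suffices for $k=1$. For $k\ge2$, the vector $\gamma'=D_xF\,\gamma'+\partial_uF$ lies in the span of $V_1$. Hence $\Omega\nabla\sigma=0$, and by skew-symmetry the determinant is exactly one. This proves (13).

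*(iii) Compare whole runs.* Under both transition densities, $|x'-\mu|/\lambda$ has bounded moments. By (2), (3), (13) and the chain rule for divergence, the KL divergence from the run of $\theta$ to the pulled-back run of $\theta^\psi$ is at most

$$C\epsilon^2\sum_{t<T}\mathbb E\big(\lambda+|x_t-\gamma(u_t)|\big)^{2k}\lesssim\epsilon^2T(\lambda+1/T)^{2k}\lesssim\epsilon^2(T\lambda^{2k}+1).$$

Take $\epsilon=\epsilon_0\min\{1,\lambda^{-k}T^{-1/2}\}$ with a small constant $\epsilon_0$. By Pinsker's inequality, the joint laws of states, measurements and training data are within total variation $\delta$.

Under $\theta$, consistency at $\theta$ gives $x_T\in\hat X_T$ with probability at least $1-\delta$. Consistency at $\theta^\psi$ gives $\psi(x_T)\in\hat X_T$ with probability at least $1-2\delta$. By (3), $|x_T-\gamma(1)|\lesssim\lambda+1/T$ with probability at least $1-\delta$.

On the last event, (12) and $\|D\psi-I\|\lesssim\epsilon$ give $|\psi(x_T)-x_T|\gtrsim\epsilon$ for small $\lambda$ and large $T$. Intersecting the three events completes the proof. ∎

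**Theorem 3.** Let $\theta$ be regular, and suppose that $\mathcal S\subset\{x:x^{(1)}\le a\}$ with $a<\gamma^{(1)}(1)$. For all small enough $\lambda$ and large enough $T$, every estimator that is box-certified on a given neighborhood of $\theta$ has $\operatorname{diam}\hat X_T\gtrsim1$ with probability at least $1-4\delta$ under $\theta$.

*Proof.* Choose $a<a'<\gamma^{(1)}(1)$. Let $\chi$ be smooth and nondecreasing, equal to zero below $a$ and to one above $a'$. Put $\psi(x)=x-\epsilon\chi(x^{(1)})e_1$, with a small constant $\epsilon$.

Given a run of $\theta$, the states $\psi(x_t)$ form a run of $\theta^\psi$ with the same measurements. Its process noise is
$$\psi(\mu_t+\lambda w_t)-\psi(\mu_t),\qquad\mu_t=F(x_t,u_t).$$
This vector is $\lambda w_t$ with its first coordinate multiplied by a number in $[0,1]$. It therefore lies in $\mathcal W$ whenever $\lambda w_t$ does.

With probability at least $1-4\delta$, the training data are good for both systems, the noise lies in the boxes, and $x_T^{(1)}\ge a'$ by (3). Then $\hat X_T$ contains $x_T$ and $\psi(x_T)$, which are at distance $\epsilon$. ∎

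**Remark 1** (RKHS models). In [1], $g$ and $h$ lie in balls of a reproducing kernel Hilbert space. Suppose that $f$ is smooth and $\mathcal S$ is bounded. In both proofs above, multiply $F-f$ and $h$ for each of the two systems by a smooth compactly supported cutoff equal to one on a large ball. The resulting functions have uniformly bounded norms in any fixed Matérn RKHS, since that space is a Sobolev space.

A run is unchanged as long as all process-noise coordinates are at most one in absolute value. This fails with probability at most $2dTe^{-1/(2\lambda^2)}$. So, when $\lambda\sqrt{\log T}$ is small, both lower bounds carry over to such RKHS balls, with an added failure probability of this order in Thm. 2. In particular, Thm. 3 applies to GP-ZKF with sufficiently smooth Matérn kernels, sufficiently large norm bounds and its theoretical confidence scalings.

## VII. Examples and Result

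In this section, $\mathcal S$ is any training region contained in $\{x^{(1)}\le1/3\}$.

### A. Matching Examples

**Theorem 4.** Let $1\le k\le d-1$, and let $B$ exceed a constant depending on $d$. For all small enough $\lambda$ and large enough $T$,

$$D_k^*(\lambda,T)=\Theta\Big(\lambda\sqrt{\log T}+\min\{1,\lambda^{-k}T^{-1/2}\}\Big).$$

*Proof.* The upper bound is Thm. 1. For the lower bound, let $\Pi$ project onto coordinates $k+1,\dots,d-1$, with $\Pi=0$ if $k=d-1$. Take

$$\gamma(u)=(u,u^2,\dots,u^k,0,\dots,0),\qquad F(x,u)=\gamma(u)+\tfrac12\Pi x,\qquad h(x)=x.$$

This system is regular, has fixed-point curve $\gamma$, and its matrix $V_k(u)$ spans $e_d^\perp$ for every $u$. For large $B$, it satisfies the inequalities in Assumptions 1 and 2 strictly. A small neighborhood of it therefore lies in $\mathcal M_k$.

Let $n(s)$ be the unit vector in $\operatorname{span}(e_1,\dots,e_k)$ that is orthogonal to the first $k-1$ derivatives of $\gamma$ at $s$ and has $n(s)\cdot e_k>0$. Put $\Omega=e_dn^\top-ne_d^\top$. Then $\Omega V_{k-1}=0$. The Taylor expansion of the polynomial curve $\gamma$ is exact and gives

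$$\Omega(s)(\gamma(1)-\gamma(s))=(n(s)\cdot e_k)(1-s)^ke_d\ne0\qquad(s<1).$$

Apply Thm. 2 with $J=(1/2,3/4)$. Since $5\delta<1$, it gives $D_k^*\gtrsim\min\{1,\lambda^{-k}T^{-1/2}\}$.

For the other term, reveal the system to the estimator. Given all measurements, the coordinates $x_t^{(1)}$ are independent Gaussians of variance $\lambda^2/2$. Sets of diameter at most $D$ cover them all with probability at most $(1-\pi)^T$, where
$$\pi=\Pr\big[|\mathcal N(0,1)|>D/(\sqrt2\lambda)\big].$$
Coverage of at least $4/5$ forces $\pi\le1/(4T)$, and hence $D\gtrsim\lambda\sqrt{\log T}$. The larger of the two lower bounds is at least half their sum. ∎

For fixed $T$, the rate is smallest at $\lambda\asymp(T\log T)^{-1/(2k+2)}$. Below this level, reducing the noise enlarges the optimal sets until they reach constant size.

Once $T\log T\ge\lambda^{-2k-2}$, the diameter has the order that is necessary even with known models. At $T=\lceil\lambda^{-2k-2}\rceil$ it is $\Theta(\lambda\sqrt{\log(1/\lambda)})$, whereas Thm. 3 keeps every box-certified estimator at $\Omega(1)$ on the same example.

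### B. Invertible Dynamics

If $D_xF$ is uniformly invertible along $\gamma$, Assumption 2 holds with $k=1$ for large enough $B$. Conversely, Thm. 2 with $k=1$ applies to every regular system with $\gamma(1)\notin\mathcal S$, since the condition on $V_0$ is empty. So the exponent for these systems is one in every dimension $d\ge2$, and no regular system whose motion ends outside $\mathcal S$ has a smaller exponent.

### C. A Straight Segment

Assumption 2 cannot simply be dropped. Let $d\ge3$, $h(x)=x$ and $F(x,u)=(u,a(u),0,\dots,0)$, where $a$ is smooth, vanishes on $[0,3/4]$, and has $a(1)=1$.

On $J=(1/2,3/4)$, the twist $\Omega=e_3e_2^\top-e_2e_3^\top$ satisfies the hypotheses of Thm. 2 for every $k$. Hence, as $\lambda\to0$, no horizon polynomial in $1/\lambda$ makes the diameter tend to zero. The straight segment hides the direction of the turn that follows it.

## VIII. Conclusion and Future Work

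For slowly driven contracting systems with an invertible sensor, a calibrated start and known isotropic Gaussian noise, we determined the optimal diameter of consistent estimates beyond the training region for $1\le k\le d-1$. It is governed by the number of derivatives of the dynamics needed to span a hyperplane. Attaining it requires information about the noise distribution that bounding boxes discard.

Our estimator stores the measurement history and searches an infinite-dimensional class. Whether an efficient recursive filter attains the same rate remains open. So do the rates for non-invertible sensors, for analytic kernels, and for controls chosen to aid calibration.

## Appendix

*Proof of Lemma 1.* Recall that $T\ge\lambda^{-2}$. We have $\xi_{i+1}=\Xi_i(\xi_i)+w_i$, where

$$\Xi_i(\xi)=\int_0^1D_xF(\gamma(u_i)+r\lambda\xi,u_i)\,dr\ \xi-\frac{\gamma(u_{i+1})-\gamma(u_i)}{\lambda}.$$

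The map $\Xi_i$ is $\rho$-Lipschitz, and

$$\Xi_i(\xi)=D_xF(\gamma(u_i),u_i)\xi+O\big(\lambda(1+|\xi|^2)\big),\qquad|\Xi_{i+1}(\xi)-\Xi_i(\xi)|\lesssim\frac{1+|\xi|}{T}.$$

(a) The moment bounds follow from (3). The first estimate above gives $|\mathbb E\xi_{i+1}|\le\rho|\mathbb E\xi_i|+C\lambda$, so $|\mathbb E\xi_i|\lesssim\lambda$. With probability at least $1/2$, $\Xi_{i-1}(\xi_{i-1})=O(1)$. Adding the independent Gaussian $w_{i-1}$ gives the density bound.

(b) Let $\xi_0'$ be an independent copy of $\xi_1$, and set $\xi'_{i+1}=\Xi_{i+1}(\xi_i')+w_i$. Then $\xi_i'$ has the law of $\xi_{i+1}$. Contraction and the second estimate give $\|\xi_i'-\xi_i\|_{L^2}\lesssim\rho^i+1/T$. By (a) and Cauchy–Schwarz,

$$|\mathbb EG(u_{i+1},\xi_{i+1})-\mathbb EG(u_i,\xi_i)|\lesssim\rho^i+1/T.$$

These increments sum to $O(1)$.

(c) We use the martingale decomposition of Wu [15]. Let $n_l=(w_{l-1},v_l)$, and let $\mathcal F_l$ be generated by $n_1,\dots,n_l$, with $\mathcal F_l$ trivial for $l\le0$. Then

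$$q(Y_i^\theta)-\mathbb Eq(Y_i^\theta)=\sum_{j\ge0}\Delta_{i,j},\qquad\Delta_{i,j}=\mathbb E[q(Y_i^\theta)\mid\mathcal F_{i+1-j}]-\mathbb E[q(Y_i^\theta)\mid\mathcal F_{i-j}].$$

The vector $Y_i^\theta$ is an $O(1)$-Lipschitz function of $(\xi_i,w_i,v_i,v_{i+1})$ that vanishes at the origin. Resampling $n_{i+1-j}$ therefore changes $q(Y_i^\theta)$ by $O(\rho^j)$ in $L^2$, so $\|\Delta_{i,j}\|_{L^2}\lesssim\rho^j$.

For fixed $j$, the $\Delta_{i,j}$ are martingale differences in $i$. Doob's inequality bounds their maximal partial sum by $C\rho^j\sqrt T$ in $L^2$. Summing over $j$ and dividing by $T$ proves the claim. ∎
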